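\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\T}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}
\title{The exact range of the singular perturbation parameter for fixed-gain boundary control of a linear parabolic system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Fridman recently stabilized a singularly perturbed (SP) pair of linear 1-D reaction-diffusion equations with two Neumann actuators and two nonlocal sensors. Their conditions are sufficient, and feasibility is addressed only for small values of the SP parameter $\ep$. For the same plant, with one or two actuators and sensors, we determine the largest possible range of $\ep$. We allow all finite-dimensional linear time-invariant controllers that have slow and fast states and $\ep$-independent matrices. Such a controller can provide a decay rate larger than a given $\delta>0$, uniformly in $\ep\in(0,\ep_1]$, if and only if the fast system is stabilizable and detectable and $\ep_1<\ep^*$. The threshold $\ep^*\in[0,\infty]$ is explicit. Unstable and nonstandard fast dynamics are covered, and under a nonresonance condition one actuator and one sensor suffice. Every achievable range is retained under sufficiently fast time-triggered multi-rate sampling of the inputs and the measurements. In the examples of Wang and Fridman, the certified bounds are below $2$, whereas $\ep^*$ exceeds $3000$. The controller order is not restricted.
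\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, singular perturbations, stability bound, boundary control, sampled-data control.
\end{IEEEkeywords}

\section{Introduction}
Parabolic systems with two time scales model processes in which one diffusing quantity relaxes much faster than another, for instance thermal convection loops \cite{VK}. The ratio of the time scales is the singular perturbation (SP) parameter $\ep$. Gains are usually designed at $\ep=0$, and one then needs to know for which $\ep>0$ they can be used.

For SP ODEs this is the classical stability bound problem. The bound of a given system was studied in \cite{CL}, and designs that enlarge it were proposed, e.g., in \cite{CKL,YSM}. Nonstandard systems, whose fast equation at $\ep=0$ does not determine the fast state, were treated by Khalil \cite{Kh}. For PDEs, stability of the slow and fast parts need not imply stability of the full system \cite{TM}. Backstepping controllers for SP parabolic systems with stable fast dynamics were given in \cite{VK,PA}. An explicit sufficient threshold for a transport equation coupled with a fast 2-D PDE was obtained in \cite{Kr}.

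The closest work is that of Wang and Fridman \cite{WF}, who allow unstable and nonstandard fast dynamics. They place an actuator and a sensor in each of two coupled reaction-diffusion equations and use a finite-dimensional observer with $\ep$-independent gains. Their Theorem~1 gives LMIs that guarantee a decay rate $\delta$ for $\ep\in(0,\ep_1]$, with an overshoot bound that grows as $\ep\to0$. Their feasibility result concerns small $\ep_1$. This leaves open how large $\ep_1$ can be, and which actuators and sensors are needed. In the sampled-data case they use event-triggered measurements, because the Halanay-based analysis of time-triggered ones breaks down for small $\ep$ \cite[Remark~6]{WF}.

In this paper we answer these questions for the plant of \cite{WF}. As in \cite{WF}, $\ep$ enters the controller only as the time constant of its fast states. The contributions are as follows:
\begin{itemize}
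\item We give a necessary and sufficient condition for stabilization on $(0,\ep_1]$, with rate larger than $\delta$ and an $\ep$-independent overshoot, by finite-dimensional linear controllers of this type. Besides stabilizability and detectability of the fast system, it reads $\ep_1<\ep^*$ with an explicit $\ep^*$. The threshold can be strictly smaller than the one given by the Hautus test for each separate $\ep$.
\item The condition covers single actuators and single sensors. In particular, it shows exactly when the actuator and the sensor of the fast equation suffice, including in the nonstandard case.
\item We show that every achievable $\ep_1$ remains achievable under sufficiently fast asynchronous time-triggered sampling of all signals.
\end{itemize}

Several tools are borrowed. The observer structure is from \cite{Sa,KF,WF}, and a small-gain treatment of the residual modes appears in \cite{GM}. Assigning a characteristic polynomial through Hilbert's Nullstellensatz is standard for multidimensional systems \cite{BFM,Lin}, where the role of polynomial convexity was identified in \cite{SS}. Our upper bound is a Bernstein--Walsh type argument based on Vesentini's theorem \cite{Au}, in the spirit of the conformal mapping solution of the gain margin problem \cite{Ta}. What is new is the threshold, together with the polynomials that attain it.

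\textit{Notations:} The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean or the induced matrix norm. Each state component is labelled slow or fast, and $\Pi_1,\Pi_2$ are the corresponding coordinate projections. In any dimension we write
\[
E^\ep=\Pi_1+\ep\Pi_2,\qquad \Sigma=s\Pi_1+\sigma\Pi_2,\quad s,\sigma\in\mathbb C.
\]
The blocks of a matrix $A$ in this splitting are $A_{ij}$, so $A_{22}$ is its fast block. We set $\inf\emptyset=\infty$. The Neumann eigenvalues and orthonormal eigenfunctions of $-\partial_{xx}$ on $(0,1)$ are $\lambda_n=(n-1)^2\pi^2$, $\phi_1=1$, and $\phi_n(x)=\sqrt2\cos((n-1)\pi x)$ for $n\ge2$.

\section{Continuous-time input and output}
Subsections \ref{sA} and \ref{sB} state the problem and define $\ep^*$. The controller is introduced in Subsection \ref{sC} and analyzed in Subsections \ref{sD} and \ref{sE}. Its gains are designed in Subsection \ref{sF}. Subsection \ref{sG} adds the converse and collects the results.

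\subsection{Problem formulation and modal decomposition}\label{sA}
Consider, for $x\in(0,1)$ and $t>0$,
\begin{equation}\label{plant}
\begin{split}
&z_t=z_{xx}-\rho z+\alpha v,\qquad \ep v_t=v_{xx}-\gamma v+\beta z,\\
&z_x(0,t)=0,\quad z_x(1,t)=\theta_1u_1(t),\\
&v_x(0,t)=0,\quad v_x(1,t)=\theta_2u_2(t),\\
&y=[y_z,y_v]^\T=[\langle c_z,z\rangle,\langle c_v,v\rangle]^\T .
\end{split}
\end{equation}
Here $\rho,\gamma,\alpha,\beta\in\mathbb R$, $\alpha\beta\ne0$, and $c_z,c_v\in L^2(0,1)$ are real. The numbers $\theta_1,\theta_2\in\{0,1\}$, not both zero, indicate which actuators are present. A sensor is removed by setting $c_z=0$ or $c_v=0$. The case $\ep=0$ is the slow descriptor system, which is nonstandard if $\gamma=-\lambda_n$ for some $n$.

We consider all controllers
\begin{equation}\label{class}
E^\ep\dot\xi=F\xi+Gy,\qquad u=H\xi+Jy,
\end{equation}
with finitely many slow and fast states and real matrices $F,G,H,J$ independent of $\ep$. The controller of \cite{WF} has this form. The closed-loop state is $w=(z,v,\xi)$, and $\|w\|^2=\|z\|_{L^2}^2+\|v\|_{L^2}^2+|\xi|^2$. Fix a desired decay rate $\delta>0$.

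\begin{definition}
A number $\ep_1>0$ is \emph{achievable} if there are a controller \eqref{class} and constants $M\ge1$, $\mu>\delta$ such that
\begin{equation}\label{goal}
\|w(t)\|\le Me^{-\mu t}\|w(0)\|,\qquad t\ge0,
\end{equation}
for all $\ep\in(0,\ep_1]$ and all $w(0)$.
\end{definition}

Put $\rho_n=\lambda_n+\rho$, $\gamma_n=\lambda_n+\gamma$, $c_{z,n}=\langle c_z,\phi_n\rangle$ and $c_{v,n}=\langle c_v,\phi_n\rangle$. Integration by parts shows that the Fourier coefficients $X_n=[z_n,v_n]^\T$ of $(z,v)$ satisfy
\begin{equation}\label{modes}
\begin{split}
&E^\ep\dot X_n=A_nX_n+B_nu,\qquad y=\textstyle\sum_{n\ge1}C_nX_n,\\
&A_n=\begin{bmatrix}-\rho_n&\alpha\\ \beta&-\gamma_n\end{bmatrix},\quad
\begin{array}{l}B_n=\phi_n(1)\diag\{\theta_1,\theta_2\},\\ C_n=\diag\{c_{z,n},c_{v,n}\}.\end{array}
\end{split}
\end{equation}
The fast system $v_\tau=v_{xx}-\gamma v$, $\tau=t/\ep$, has the simple eigenvalues $-\gamma_n$. It is stabilizable and detectable exactly when
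\begin{equation}\label{F}
\theta_2\,c_{v,n}\ne0\quad\text{for every $n$ with }\gamma_n\le0 .
\end{equation}

\subsection{Hidden points and the threshold}\label{sB}
The Laplace transform replaces $E^\ep\frac{d}{dt}$ by $\Sigma$ with $\sigma=\ep s$. Since the controller matrices do not depend on $\ep$, we treat $s$ and $\sigma$ as independent variables. Let
\[
D_n(s,\sigma)=\det(\Sigma-A_n)=(s+\rho_n)(\sigma+\gamma_n)-\alpha\beta .
\]
Call $(s,\sigma)\in\mathbb C^2$ \emph{hidden} if there is a nonzero, finitely supported sequence $\{X_n\}$ or $\{Y_n\}$ in $\mathbb C^2$ with
\begin{subequations}\label{hid}
\begin{align}
(\Sigma-A_n)X_n&=0\ \ \forall n,&\textstyle\sum_nC_nX_n&=0,\label{hido}\\
\text{or}\quad Y_n^\T(\Sigma-A_n)&=0\ \ \forall n,&\textstyle\sum_nY_n^\T B_n&=0.\label{hidc}
\end{align}
\end{subequations}
For $n<m$, we have $D_m-D_n=(\lambda_m-\lambda_n)(s+\sigma+\rho_n+\gamma_m)$. Hence the common zeros of $D_n$ and $D_m$ are the \emph{resonances}
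\begin{equation}\label{res}
\begin{split}
&s=-\tfrac{\rho_n+\rho_m}2\pm R,\qquad \sigma=-\tfrac{\gamma_n+\gamma_m}2\mp R,\\
&R=\sqrt{(\lambda_m-\lambda_n)^2/4-\alpha\beta}\in\mathbb C .
\end{split}
\end{equation}
Let $\mathcal U=\{n:C_n=0\}$ be the set of unobserved modes. Let $\mathcal Z$ be the set of resonances with $n,m\notin\mathcal U$ for which $\theta_1\theta_2=0$ or
\begin{equation}\label{unobs}
c_{z,n}c_{v,m}(s+\rho_m)=c_{z,m}c_{v,n}(s+\rho_n).
\end{equation}

\begin{lemma}\label{Lhid}
The hidden points are the points of $\mathcal Z$ and of the curves $D_n=0$, $n\in\mathcal U$.
\end{lemma}
\begin{IEEEproof}
Since $D_n$ is a monic quadratic in $\lambda_n$, at a given point it vanishes for at most two indices. If $D_n=0$, the right and left kernels of $\Sigma-A_n$ are spanned by $r_n=[\alpha,s+\rho_n]^\T$ and $l_n=[\beta,s+\rho_n]^\T$, whose entries are nonzero. Thus $l_n^\T B_n\ne0$, and $C_nr_n=0$ if and only if $n\in\mathcal U$. At a resonance, $l_n$ and $l_m$ are independent, so $l_n^\T B_n$ and $l_m^\T B_m$ are dependent if and only if $\theta_1\theta_2=0$. Finally, $\det[C_nr_n,C_mr_m]=0$ is \eqref{unobs}.
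\end{IEEEproof}

Assume \eqref{F}. We now attach a number to each hidden curve and to each point of $\mathcal Z$ with $\re s\ge-\delta$.

For $n\in\mathcal U$ we have $\gamma_n>0$. With $r=s+\delta$,
\begin{equation}\label{quad}
\begin{split}
D_n(s,\ep s)={}&\ep r^2+[\gamma_n+\ep(\rho_n-2\delta)]r\\
&+[(\rho_n-\delta)(\gamma_n-\ep\delta)-\alpha\beta].
\end{split}
\end{equation}
Let $\ep^{(n)}$ be the least $\ep\ge0$ for which one of the two square brackets is nonpositive, and $\infty$ if there is none. Equivalently, it is the least $\ep\ge0$ for which \eqref{quad} has a zero with $\re s\ge-\delta$. For large $n$,
\begin{equation}\label{epsn}
\ep^{(n)}=\frac1\delta\Big(\gamma_n-\frac{\alpha\beta}{\rho_n-\delta}\Big).
\end{equation}

For $\re s\ge-\delta$, let $\mathcal S(s)\subset\mathbb C$ be the closed filled ellipse with foci $0$ and $s$ and semi-minor axis
\[
\ell=\delta(\re s+\delta)/|s+2\delta| .
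\]
If $\ell=0$, it is the segment $[0,s]$. Define
\[
\mathcal E(s,\sigma)=\inf\{\ep>0:\ \sigma\in\ep\,\mathcal S(s)\}.
\]
The set $\mathcal S(s)$ is compact, convex and contains $0$. So for $\ep_1>0$, the inequality $\ep_1<\mathcal E(s,\sigma)$ means that $\sigma\notin\ep_1\mathcal S(s)$. For $\re s>-\delta$, the focal equation of the ellipse gives
\begin{equation}\label{Egen}
\mathcal E(s,\sigma)=\frac{|\sigma|\sqrt{|s|^2+4\ell^2}-\re(\sigma\bar s)}{2\ell^2}.
\end{equation}
For real $s>-\delta$ and real $\sigma$, this reduces to
\begin{equation}\label{Ereal}
\mathcal E(s,\sigma)=\begin{cases}|\sigma|(s+2\delta)/\delta^2,&\sigma\le0,\\ \sigma(s+2\delta)/(s+\delta)^2,&\sigma\ge0.\end{cases}
\end{equation}
The threshold is
\begin{equation}\label{star}
\ep^*=\min\Big\{\inf_{n\in\mathcal U}\ep^{(n)},\ \inf_{(s,\sigma)\in\mathcal Z,\ \re s\ge-\delta}\mathcal E(s,\sigma)\Big\}.
\end{equation}

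Only finitely many terms in \eqref{star} are at most a given $\ep_1$. For the first family this follows from \eqref{epsn}. For the second, $\mathcal S(s)$ lies within distance $\ell\le\delta$ of $[0,s]$. So $\mathcal E(s,\sigma)\le\ep_1$ gives $\re\sigma\ge-2\delta\ep_1$, and then $\rho_n+\gamma_m=-\re(s+\sigma)\le\delta+2\delta\ep_1$. Consequently, $\ep_1<\ep^*$ holds as soon as $\ep_1$ is smaller than each term.

Both halves of the proof use the following description of the ellipses.

\begin{lemma}\label{Lell}
For $\re s\ge-\delta$, the function
\[
j_s(\kappa)=\frac{(s+2\delta+\kappa s)^2}{4\kappa(s+2\delta)}
\]
maps $\{0<|\kappa|<1\}$ onto $\mathbb C\setminus\mathcal S(s)$.
\end{lemma}
\begin{IEEEproof}
For $s=0$, $j_0(\kappa)=\delta/(2\kappa)$ and $\mathcal S(0)$ is the disc of radius $\delta/2$. For $s\ne0$, put $\omega=\kappa s/(s+2\delta)$. Then $\omega$ ranges over $0<|\omega|<r_0:=|s|/|s+2\delta|\le1$, and
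\begin{equation}\label{jouk}
j_s(\kappa)=s\frac{(1+\omega)^2}{4\omega}=\frac s2+\frac s4\Big(\omega+\frac1\omega\Big).
\end{equation}
The image of this Joukowski map is the exterior of the ellipse with foci $0,s$ and semi-minor axis $\frac{|s|}4(r_0^{-1}-r_0)=\ell$.
\end{IEEEproof}

\subsection{Finite-dimensional controller construction}\label{sC}
Given $\ep_1>0$, choose $N_0$ such that $\lambda_{N_0+1}\ge2\nu_0$, where
\[
\nu_0=\max\{|\rho|+|\alpha|+2\delta,\ |\gamma|+|\beta|+2\delta\ep_1\}.
\]
Let $X^0=\col\{X_n\}_{n\le N_0}$, $\mathbf A=\diag\{A_n\}_{n\le N_0}$, $\mathbf B=\col\{B_n\}_{n\le N_0}$ and $\mathbf C=[C_1,\dots,C_{N_0}]$. For $N\ge N_0$, we use an $N$-mode observer, with $\hat X^0=\col\{\hat X_n\}_{n\le N_0}$, and two filters with states $\xi_o,\xi_c$:
\begin{equation}\label{ctrl}
\begin{split}
&E^\ep\dot{\hat X}^0=\mathbf A\hat X^0+\mathbf Bu+L\eta+H_o\xi_o,\\
&E^\ep\dot{\hat X}_n=A_n\hat X_n+B_nu,\qquad N_0<n\le N,\\
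&E^\ep\dot\xi_o=F_o\xi_o+G_o\eta,\qquad \eta=\textstyle\sum_{n\le N}C_n\hat X_n-y,\\
&E^\ep\dot\xi_c=F_c\xi_c+G_c\hat X^0,\quad\ u=K\hat X^0+H_c\xi_c .
\end{split}
\end{equation}
This is a controller \eqref{class} with $J=0$. Without the filters it is the controller of \cite{WF}.

\begin{definition}
A square matrix $A$ is \emph{admissible} if $A_{22}$ is Hurwitz and $\det(sE^\ep-A)\ne0$ for all $\re s\ge-\delta$ and $\ep\in[0,\ep_1]$.
\end{definition}

The design task is to make the following matrices admissible. They do not involve $N$:
\begin{equation}\label{AcAo}
\mathbf A_c=\begin{bmatrix}\mathbf A+\mathbf BK&\mathbf BH_c\\ G_c&F_c\end{bmatrix},\
\mathbf A_o=\begin{bmatrix}\mathbf A+L\mathbf C&H_o\\ G_o\mathbf C&F_o\end{bmatrix}.
\end{equation}

\subsection{Well-posedness of the closed-loop system}\label{sD}
Under any controller \eqref{class} of order $k$, the closed loop is $E^\ep\dot w=\mathcal Gw$ in the complexified space $\mathcal H=L^2\times L^2\times\mathbb C^k$. The operator $\mathcal G$ does not depend on $\ep$. Its domain consists of those $w$ for which $z,v\in H^2(0,1)$ satisfy the boundary conditions with $u=H\xi+Jy$. Up to terms bounded on $\mathcal H$, $-\mathcal G$ is associated with the form
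\[
\int_0^1\big(z'\overline{\tilde z'}+v'\overline{\tilde v'}\big)dx-\theta_1u_1\overline{\tilde z(1)}-\theta_2u_2\overline{\tilde v(1)}
\]
on $H^1\times H^1\times\mathbb C^k$. The map $w\mapsto u$ is bounded on $\mathcal H$, so by the trace inequality this form is closed and sectorial. The same holds for the inner product weighted by $E^\ep$, $\ep>0$. Hence $(E^\ep)^{-1}\mathcal G$ generates an analytic semigroup \cite[Chs.~VI, IX]{Ka}. For every $w(0)\in\mathcal H$ there is a unique solution, continuous in $\mathcal H$ for $t\ge0$ and classical for $t>0$.

The form domain is compactly embedded in $\mathcal H$. So $\mathcal G$ has compact resolvent, and $\Sigma-\mathcal G$ is Fredholm of index zero. It follows that, for every controller \eqref{class},
\begin{equation}\label{ker}
\ker(\Sigma-\mathcal G)\ne\{0\}\quad\text{at every hidden point.}
\end{equation}
Indeed, under \eqref{hido} the kernel contains $(\sum X_n\phi_n,0)$. Under \eqref{hidc}, the nonzero functional $w\mapsto\sum Y_n^\T X_n$ annihilates the range of $\Sigma-\mathcal G$.

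\subsection{Stability analysis of the closed-loop system}\label{sE}
We use the norms $\|f\|_T=\sup_{0\le t\le T}e^{\mu t}\|f(t)\|$. The following lemma is proved in Appendix~\ref{aA}.

\begin{lemma}\label{Liss}
If $A$ is admissible, there are $\mu\in(\delta,2\delta]$ and $\Gamma>0$ such that, for all $\ep\in[0,\ep_1]$ and $T>0$, the solutions of $E^\ep\dot\psi=A\psi+f$ satisfy
\[
\|\psi\|_T\le\Gamma(|\psi(0)|+\|f\|_T).
\]
For $\ep=0$, $\psi(0)$ may be replaced by $\Pi_1\psi(0)$.
\end{lemma}

Assume that the matrices \eqref{AcAo} are admissible, and let $\ep\in(0,\ep_1]$. For use in Section~\ref{sSD}, we include a piecewise continuous disturbance $d=\col\{d_u,d_y\}$. The plant and the observer both receive $u=K\hat X^0+H_c\xi_c+d_u$, and $y$ is replaced by $y+d_y$ in \eqref{ctrl}.

\emph{Dominant modes.} Let $e_n=\hat X_n-X_n$, $e^0=\hat X^0-X^0$ and $\psi=\col\{\hat X^0,\xi_c,e^0,\xi_o\}$. Then $\eta=\mathbf Ce^0+\zeta$, where
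\[
\zeta=\sum_{N_0<n\le N}C_ne_n-\sum_{n>N}C_nX_n-d_y .
\]
With $\mathbf L=\col\{L,0,L,G_o\}$, $\mathbf K=[K,H_c,0,0]$ and $\mathbf A_{co}=\left[\begin{smallmatrix}L\mathbf C&H_o\\0&0\end{smallmatrix}\right]$, we have $u=\mathbf K\psi+d_u$ and
\begin{equation}\label{dom}
E^\ep\dot\psi=\begin{bmatrix}\mathbf A_c&\mathbf A_{co}\\0&\mathbf A_o\end{bmatrix}\psi+\mathbf L\zeta+\col\{\mathbf Bd_u,0,0,0\}.
\end{equation}
The block triangular matrix is admissible. Lemma~\ref{Liss} gives $\mu$ and $\Gamma$, independent of $N$ and $\ep$, such that
\begin{equation}\label{psi}
\|\psi\|_T\le\Gamma\big(|\psi(0)|+|\mathbf L|\,\|\zeta\|_T+|\mathbf B|\,\|d_u\|_T\big).
\end{equation}

\emph{Residual modes.} For $n>N_0$, variation of constants in each row of \eqref{modes} yields
\begin{align*}
\|z_n\|_T&\le\max\Big\{|z_n(0)|,\frac{|\alpha|\|v_n\|_T+\sqrt2\|u\|_T}{\rho_n-\mu}\Big\},\\
\|v_n\|_T&\le\max\Big\{|v_n(0)|,\frac{|\beta|\|z_n\|_T+\sqrt2\|u\|_T}{\gamma_n-\ep\mu}\Big\}.
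\end{align*}
So the larger of these two norms is at most $|X_n(0)|$ or at most $\sqrt2\|u\|_T/(\lambda_n-\nu_0)$. Since $\lambda_n\ge2\nu_0$,
\begin{equation}\label{tail}
\|X_n\|_T\le\sqrt2|X_n(0)|+\frac4{\lambda_n}\|u\|_T,\qquad n>N_0 .
\end{equation}
For $N_0<n\le N$ we have $E^\ep\dot e_n=A_ne_n$, and in the same way $\|e_n\|_T\le\sqrt2|e_n(0)|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{zeta}
\|\zeta\|_T\le c\|w(0)\|+g_N\|u\|_T+\|d_y\|_T,
\end{equation}
where $c$ depends only on $c_z,c_v$, and $g_N=4\sum_{n>N}|C_n|/\lambda_n$.

\emph{Interconnection.} Since $g_N\to0$, every large $N$ satisfies
\begin{equation}\label{sg}
\Gamma\,|\mathbf K|\,|\mathbf L|\,g_N<1 .
\end{equation}
Then \eqref{psi} and \eqref{zeta} bound $\|\psi\|_T$ and $\|u\|_T$ by a multiple of $\|w(0)\|+\|d\|_T$. We square and sum \eqref{tail} and use $\hat X_n=X_n+e_n$. This gives
\begin{equation}\label{ISS}
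\|w\|_T\le M\big(\|w(0)\|+\|d\|_T\big),
\end{equation}
with $M$ independent of $T$ and $\ep\in(0,\ep_1]$. For $d=0$ this is \eqref{goal}.

\emph{Fast and descriptor systems.} Let $d=0$. The closed-loop fast system is obtained by deleting the slow equations, setting the slow variables to zero, and passing to the time $\tau$. Its dominant part is governed by the fast block of the matrix in \eqref{dom}, which is Hurwitz. Thus \eqref{psi}--\eqref{zeta} hold for it with a small $\mu>0$ and another $N$-independent $\Gamma$. It is therefore exponentially stable for all large $N$, and its generator $\mathcal G_f$ is then boundedly invertible.

Now let $\ep=0$. Subtract from $v$ the function $x^2/2$ multiplied by the part of $\theta_2u_2$ that depends on the slow controller states. The algebraic equations then say that $\mathcal G_f$, applied to the shifted fast state, equals a bounded linear function of $\Pi_1w$. Hence $\Pi_2w$ is a bounded linear function of $\Pi_1w$. After substitution, the slow equations are well-posed by the argument of Subsection~\ref{sD}. The estimates \eqref{psi}--\eqref{zeta} hold at $\ep=0$ with only the slow initial values on the right. We obtain
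\begin{equation}\label{desc}
\|w(t)\|\le Me^{-\mu t}\|\Pi_1w(0)\|\qquad(\ep=0).
\end{equation}

\subsection{Design of the gains and filters}\label{sF}
Assume \eqref{F} and $\ep_1<\ep^*$. Fix $a\ge1+\delta\max\{1,\ep_1\}$ such that also $a+\re\sigma\ge1$ at all resonances with $n<m\le N_0$. Introduce
\[
p=\frac1{s+a},\qquad q=\frac1{\sigma+a},\qquad \Delta=p\Pi_1+q\Pi_2,
\]
and the set
\begin{align*}
\Omega={}&\big\{\big(\tfrac1{s+a},\tfrac1{\ep s+a}\big):\re s\ge-\delta,\ \ep\in[0,\ep_1]\big\}\\
&\cup\big\{\big(0,\tfrac1{\sigma+a}\big):\re\sigma\ge0\big\}\cup\{(0,0)\}.
\end{align*}
Call a polynomial in $(p,q)$ \emph{stable} if it has no zero in $\Omega$. For a matrix $A$, let $\chi_A=\det(I-\Delta(A+aI))$. It equals $\det(\Delta(\Sigma-A))$ if $pq\ne0$, and $\det(q(\sigma I-A_{22}))$ if $p=0\ne q$. Also $\chi_A(0,0)=1$. So $A$ is admissible if and only if $\chi_A$ is stable. Consider the polynomial matrices
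\begin{align*}
\mathcal M_c&=[\,I-\Delta(\mathbf A+aI),\ -\Delta\mathbf B\,],\\
\mathcal M_o&=[\,I-\Delta(\mathbf A^\T+aI),\ -\Delta\mathbf C^\T\,].
\end{align*}
The next result is the main step of the design. Appendix~\ref{aB} gives an explicit construction.

\begin{proposition}\label{Ppoly}
If \eqref{F} holds and $\ep_1<\ep^*$, there is a real stable polynomial $\chi$ with $\chi(0,0)=1$ that vanishes at every $(p,q)\in\mathbb C^2$ where $\mathcal M_c$ or $\mathcal M_o$ does not have full row rank.
\end{proposition}

By Hilbert's Nullstellensatz, a power $\chi^k$ is a combination, with polynomial coefficients, of the maximal minors of $\mathcal M_c$. Taking real parts makes the coefficients real. By the adjugate formula, each maximal minor times $I$ has the form $\mathcal M_cW$ with a polynomial matrix $W$. Hence there are real polynomial matrices $U=\sum U_{ij}p^iq^j$ and $V=\sum V_{ij}p^iq^j$, $0\le i,j\le k_0$, with
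\begin{equation}\label{bez}
(I-\Delta(\mathbf A+aI))U-\Delta\mathbf BV=\chi^kI .
\end{equation}
For given $k$ and $k_0$, this is a system of linear equations for $U_{ij},V_{ij}$. At $p=q=0$ it gives $U_{00}=I$.

Let $\xi_c$ consist of vectors $\xi_{ij}\in\mathbb R^{2N_0}$, $(i,j)\ne(0,0)$, and define the last line of \eqref{ctrl} by
\begin{equation}\label{filter}
\begin{split}
&\dot\xi_{i0}=-a\xi_{i0}+\xi_{i-1,0},\qquad i\ge1,\\
&\ep\dot\xi_{ij}=-a\xi_{ij}+\xi_{i,j-1},\quad\ j\ge1,\\
&\xi_{00}:=\hat X^0-\!\!\sum_{(i,j)\ne(0,0)}\!\!U_{ij}\xi_{ij},\qquad u=\sum_{i,j}V_{ij}\xi_{ij}.
\end{split}
\end{equation}
Suppose that $\col\{\hat X^0,\xi_c\}$ lies in the kernel of $I-\Delta(\mathbf A_c+aI)$ at a point of $\Omega$. The filter rows give $\xi_{ij}=p^iq^j\xi_{00}$, so $\hat X^0=U\xi_{00}$ and $u=V\xi_{00}$. By \eqref{bez}, the remaining rows read $\chi^k\xi_{00}=0$. Since $\chi$ is stable, the vector is zero. Thus $\mathbf A_c$ is admissible. The same construction for $(\mathbf A^\T,\mathbf C^\T)$, followed by transposition, gives an admissible $\mathbf A_o$.

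\subsection{Main results}\label{sG}
The following converse, proved in Appendix~\ref{aC}, shows that no controller \eqref{class} does better.

\begin{proposition}\label{Pnec}
Consider any controller \eqref{class} and any $\mu>\delta$.

(i) If \eqref{goal} holds for all $\ep\in(0,\ep_1]$, then \eqref{F} holds.

(ii) If \eqref{F} holds and, for each $\ep\in(0,\ep_1]$, all closed-loop eigenvalues have real part at most $-\mu$, then $\ep_1<\ep^*$.
\end{proposition}

Together with Subsections \ref{sC}--\ref{sF}, this proves our main result.

\begin{theorem}\label{T1}
Consider system \eqref{plant} with $\alpha\beta\ne0$, $(\theta_1,\theta_2)\ne(0,0)$ and $c_z,c_v\in L^2(0,1)$. Let $\delta>0$ and $\ep_1>0$.

{\bf 1)} The number $\ep_1$ is achievable by a controller of the class \eqref{class} if and only if \eqref{F} holds and $\ep_1<\ep^*$, where $\ep^*$ is given by \eqref{star}.

{\bf 2)} In this case, controller \eqref{ctrl} with the gains of Subsection~\ref{sF} and any $N\ge N_0$ satisfying \eqref{sg} yields \eqref{goal} for all $\ep\in(0,\ep_1]$. For all large $N$, it also renders the fast system exponentially stable, and the descriptor system well-posed with the estimate \eqref{desc}.
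\end{theorem}

\begin{corollary}\label{C1}
Let $\rho,\gamma\in\mathbb R$ and $\alpha\beta\ne0$ be arbitrary.

(i) Let $\theta_1=\theta_2=1$ and $c_z=c_v$ with $c_{z,n}\ne0$ for all $n$. Then every $\ep_1>0$ is achievable, for every $\delta>0$.

(ii) Let $\theta_1=0$, $\theta_2=1$ and $c_z=0$. Some $\ep_1>0$ is achievable if and only if both of the following hold:
\begin{itemize}
\item $c_{v,n}\ne0$ whenever $\gamma_n\le0$ or $\gamma_n(\rho_n-\delta)\le\alpha\beta$;
\item no pair $n<m$ satisfies both $\gamma_n\gamma_m=-\alpha\beta$ and $\rho_n+\gamma_m\le\delta$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
In (i), \eqref{F} holds and $\mathcal U=\mathcal Z=\emptyset$. In (ii), the first condition says that \eqref{F} holds and $\ep^{(n)}>0$ for all $n\in\mathcal U$. Next, $\mathcal E(s,\sigma)=0$ exactly when $\sigma=0$. By \eqref{res}, a pair has a resonance with $\sigma=0$ if and only if $\gamma_n\gamma_m=-\alpha\beta$, and then $s=-\rho_n-\gamma_m$. If this $s\ge-\delta$, the first condition forces $n,m\notin\mathcal U$, so the resonance belongs to $\mathcal Z$.
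\end{IEEEproof}

\begin{remark}
The sensor assumption \cite[(20)]{WF} implies \eqref{F} and the first condition of Corollary~\ref{C1}(ii). The LMIs of \cite[Theorem~1]{WF} are strict, so they imply the eigenvalue hypothesis of Proposition~\ref{Pnec}(ii). Hence every $\ep_1$ certified there is smaller than $\ep^*$ and is covered by Theorem~\ref{T1}. Moreover, the bound on $\|v(\cdot,t)\|^2_{L^2}$ derived in \cite{WF} contains $\|z(\cdot,0)\|^2_{L^2}$ with a coefficient of order $1/\ep$, whereas $M$ in \eqref{goal} does not depend on $\ep$.
\end{remark}

\begin{remark}
Condition \eqref{unobs} matters even with two actuators and two sensors. Take $\delta=0.3$, the parameters (b) of Section~\ref{sEx}, $c_z=\phi_1+\phi_2$ and $c_v=\phi_1+(1-\pi)\phi_2$. Then \cite[(20)]{WF} holds with two dominant modes. At $\ep=0$ and $u=0$, however,
\[
z=e^{(4\pi-\pi^2)t}(\phi_1-\phi_2),\quad v=e^{(4\pi-\pi^2)t}((1-\pi)\phi_1-\phi_2)
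\]
is a growing solution with $y=0$, and $\ep^*=0$. So the existence of the observer gain asserted in \cite[Sec.~II-B]{WF} requires that such resonances be excluded. Theorem~1 of \cite{WF} presupposes that gain and is not affected.
\end{remark}

\section{Sampled-data control under time-triggered measurements}\label{sSD}
We keep the controller of Theorem~\ref{T1} and write its output as $H\xi=K\hat X^0+H_c\xi_c$. As in \cite{Fr,WF}, slow and fast signals are sampled at different rates. Let $\{t_k^y\}$, $\{t_k^u\}$, $\{\tau_j^y\}$, $\{\tau_j^u\}$ be increasing sequences that start at $0$, tend to infinity, and have gaps at most $h$. They need not be periodic or synchronized. In \eqref{ctrl} we replace $y(t)$ by
\begin{equation}\label{ys}
[\,y_z(t_k^y),\ y_v(\ep\tau_j^y)\,]^\T,
\end{equation}
and we apply to the plant and to the observer the input
\begin{equation}\label{us}
u(t)=H\Pi_1\xi(t_k^u)+H\Pi_2\xi(\ep\tau_j^u).
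\end{equation}
Each instant here is the latest one of its kind that does not exceed $t$. Between consecutive instants the Neumann data are constant. A unique solution $w\in C([0,\infty),\mathcal H)$ is therefore obtained step by step.

Let $d_y$ be the difference between \eqref{ys} and $y(t)$, and let $d_u=u-H\xi$. Then \eqref{ISS} applies, and it remains to estimate $d$. For an integer $N'$, used only in the analysis, split $y=y^{(1)}+y^{(2)}$ with $y^{(1)}=\sum_{n\le N'}C_nX_n$. We have
\[
|y^{(2)}|\le\vartheta_{N'}\|w\|,\qquad \vartheta_{N'}^2=\textstyle\sum_{n>N'}|C_n|^2 .
\]
The matrices $C_n$ commute with $E^\ep$. So \eqref{modes} and \eqref{ctrl} give
\[
|E^\ep\dot y^{(1)}|+|E^\ep\dot\xi|\le c_{N'}(\|w\|+|d|),
\]
with $c_{N'}$ independent of $\ep$. We integrate the slow components over intervals of length at most $h$, and the fast ones over intervals of length at most $\ep h$, so that $\ep$ cancels. If $\mu h\max\{1,\ep_1\}\le\ln2$, the weight $e^{\mu t}$ changes by a factor of at most $2$ on each interval. Hence
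\[
\|d\|_T\le6\vartheta_{N'}\|w\|_T+c'_{N'}h\,(\|w\|_T+\|d\|_T),
\]
where $c'_{N'}$ is independent of $\ep$, $h$ and $T$. Since $\vartheta_{N'}\to0$, we can choose first $N'$ and then $h$ so that $\|d\|_T\le\|w\|_T/(2M)$. Now \eqref{ISS} gives $\|w\|_T\le2M\|w(0)\|$. We have proved the following.

\begin{theorem}\label{T2}
Assume \eqref{F} and $0<\ep_1<\ep^*$, and take the controller of Theorem~\ref{T1}. There is $h>0$ such that, for all $\ep\in(0,\ep_1]$ and all sampling sequences as above, the closed loop with \eqref{ys} and \eqref{us} satisfies $\|w(t)\|\le2Me^{-\mu t}\|w(0)\|$ for $t\ge0$. Here $M$ and $\mu>\delta$ are the constants of \eqref{ISS}.
\end{theorem}

\section{Numerical examples}\label{sEx}
We evaluate \eqref{star} for the data of \cite[Sec.~IV]{WF}. There $\delta=0.3$, the functions $c_z$ and $c_v$ are the indicators of $[0.1,0.5]$ and $[0.4,0.9]$, and $(\alpha,\beta,\rho,\gamma)$ equals
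\begin{align*}
&\text{(a) }(-8,\,10,\,-3\pi,\,-\pi^2),\quad \text{(b) }(\pi,\,\pi(\pi-1),\,-3\pi,\,-\pi),\\
&\text{(c) }(5,\,6,\,-10,\,0.1).
\end{align*}
Case (a) is nonstandard. The results are listed in Table~\ref{tab}.

\emph{Unobserved modes.} For $n\ge2$, $c_{z,n}=0$ if and only if $5$ divides $n-1$, and $c_{v,n}=0$ if and only if $4$ or $10$ divides $n-1$. With both sensors, the smallest value of \eqref{epsn} is $\ep^{(11)}\approx3257$, $3279$, $3290$ in the three cases. With $y_v$ alone, it is $\ep^{(5)}\approx495$ in (a) and $526$ in (c).

\emph{Two actuators and two sensors.} Resonances with $n\ge3$ satisfy $\re s\le-\rho_3+\sqrt{|\alpha\beta|}<-\delta$, so only $n\le2$ matters. At a resonance, $(s+\rho_n)(s+\rho_m)=-\alpha\beta$. With $P=c_{z,n}c_{v,m}$ and $Q=c_{z,m}c_{v,n}$, equation \eqref{unobs} therefore implies
\[
PQ(\lambda_m-\lambda_n)^2+\alpha\beta(P-Q)^2=0.
\]
Here $P$ and $Q$ are algebraic multiples of the same power of $\pi$, and $\alpha\beta/\pi^4$ is transcendental. Hence $P=Q=0$, that is, $m\in\mathcal U$. No point of $\mathcal Z$ contributes, and $\ep^*=\ep^{(11)}$.

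\emph{One actuator.} Now all resonances are hidden. In (b), the pair $(1,2)$ gives $(s,\sigma)=(4\pi-\pi^2,0)$, so $\ep^*=0$ and both actuators are necessary. In (a) and (c), for fixed $n\le2$, the values \eqref{Ereal} at the real resonances with $s\ge-\delta$ increase with $m$. In (a), the minimum is $\mathcal E\approx898$, attained by the pair $(1,2)$ at $(14.705,-5.280)$. In (c), the complex resonances of the pair $(1,2)$ give $455$ by \eqref{Egen}. The minimum is $343$, attained by the pair $(2,4)$ at $(-0.2514,-88.545)$.

\begin{table}[!htb]
\caption{Largest bounds in \cite[Table I]{WF} and the threshold $\ep^*$ (rounded).}\label{tab}
\centering
\begin{tabular}{c|c|ccc}\hline
&\cite{WF}, $N=16$&\multicolumn{3}{c}{$\ep^*$}\\ \hline
Actuators&$u_1,u_2$&$u_1,u_2$&$u_2$&$u_2$\\
Sensors&$y_z,y_v$&$y_z,y_v$&$y_z,y_v$&$y_v$\\ \hline
(a)&1.78&3257&898&495\\
(b)&0.398&3279&0&0\\
(c)&0.135&3290&343&343\\ \hline
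\end{tabular}
\end{table}

The entry $898$ comes from a resonance with $\sigma/s<0$, which belongs to no plant with $\ep\ge0$. In that configuration, a hidden eigenvalue with $\re s\ge-\delta$ first appears at $\ep\approx1620$, from the pair $(2,7)$. The obstruction at $898$ is thus caused by the use of common gains.

The values from \cite{WF} refer to specific low-order controllers, while $\ep^*$ is a supremum over all orders. Approaching it may require high orders and high gains.

\section{Conclusions}
For a linear SP reaction-diffusion system with one or two Neumann actuators and nonlocal sensors, we found the exact range of $\ep$ on which a finite-dimensional linear controller with fixed gains can uniformly exceed a prescribed decay rate. Each achievable range is retained under sufficiently fast time-triggered multi-rate sampling. The upper bound concerns the class \eqref{class}. It does not address gains scheduled with $\ep$, or time-varying or nonlinear controllers. The least controller order needed for a given $\ep_1<\ep^*$ remains open.

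\appendix

\subsection{Proof of Lemma \ref{Liss}}\label{aA}
We use Chang's transformation \cite[Ch.~2]{KKO}. Admissibility at $\ep=0$ shows that the eigenvalues of $A_s=A_{11}-A_{12}A_{22}^{-1}A_{21}$ have real parts less than $-\delta$. Since $A_{22}$ is invertible, the implicit function theorem gives matrices $P(\ep),Q(\ep)$, continuous on some $[0,\ep_0]$, with $P(0)=A_{22}^{-1}A_{21}$ and
\begin{align*}
&A_{21}-A_{22}P+\ep P(A_{11}-A_{12}P)=0,\\
&\ep(A_{11}-A_{12}P)Q-Q(A_{22}+\ep PA_{12})+A_{12}=0 .
\end{align*}
Let the indices $1,2$ denote slow and fast parts. The change of variables $\varphi_2=\psi_2+P\psi_1$, $\varphi_1=\psi_1-\ep Q\varphi_2$ and its inverse are uniformly bounded, and
\begin{align*}
\dot\varphi_1&=(A_{11}-A_{12}P)\varphi_1+f_1-Q(f_2+\ep Pf_1),\\
\ep\dot\varphi_2&=(A_{22}+\ep PA_{12})\varphi_2+f_2+\ep Pf_1 .
\end{align*}
The two matrices tend to $A_s$ and $A_{22}$ as $\ep\to0$. After decreasing $\ep_0$, the transition matrices are bounded by $ce^{-\mu_1t}$ and $ce^{-\nu t/\ep}$, with $\mu_1>\delta$ and $\nu>4\delta\ep_0$. For $\delta<\mu<\min\{\mu_1,2\delta\}$, we have $\int_0^\infty\ep^{-1}e^{-(\nu/\ep-\mu)t}dt\le2/\nu$. Variation of constants then gives the estimate on $(0,\ep_0]$. For $\ep=0$, use $\varphi_1=\psi_1$ and $\varphi_2=-A_{22}^{-1}f_2$.

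For $\ep\in[\ep_0,\ep_1]$, the matrices $(E^\ep)^{-1}A$ form a compact family with spectral abscissae less than $-\delta$. The estimate holds there as well, once $\mu$ is close enough to $\delta$.

\subsection{Proof of Proposition \ref{Ppoly}}\label{aB}
We cover the set where the rank drops by finitely many pieces and find, for each piece, a stable polynomial that vanishes on it. The set $\Omega$ is invariant under complex conjugation. So the product of these polynomials and of their coefficientwise conjugates, normalized at $(0,0)$, is the required $\chi$.

At $(0,0)$ the rank is full. For $pq\ne0$, a rank drop means that \eqref{hid} holds with a sequence supported in $n\le N_0$. By the proof of Lemma~\ref{Lhid}, the point then lies on a curve $D_n=0$ with $n\in\mathcal U$, $n\le N_0$, or it is a point of $\mathcal Z$ with $n<m\le N_0$.

\emph{Step 1: curves.} For $n\in\mathcal U$ we have $\gamma_n>0$ and $\ep_1<\ep^{(n)}$. So $A_n$ is admissible, and we take $\chi_{A_n}=pqD_n$.

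\emph{Step 2: points on the axes.} If $p=0\ne q$, the slow rows of $\mathcal M_c$ and $\mathcal M_o$ are rows of the identity. The fast block of $\mathbf A$ is diagonal with the distinct entries $-\gamma_n$. Hence the rank drops only if $\sigma=-\gamma_n$ and $\theta_2c_{v,n}=0$ for some $n\le N_0$. By \eqref{F}, such a $\sigma$ is negative. Similarly, if $q=0\ne p$, the rank drops only if $s=-\rho_n$ for some $n\le N_0$.

For real $s_0,\sigma_0,g$, consider
\[
A=\begin{bmatrix}s_0&1\\-g&\sigma_0\end{bmatrix}.
\]
Then $\chi_A=(1-(a+s_0)p)(1-(a+\sigma_0)q)+gpq$ vanishes at the point with $p=0$, $\sigma=\sigma_0$, and at the point with $q=0$, $s=s_0$. With $r=s+\delta$,
\begin{align*}
\det(sE^\ep-A)={}&\ep r^2-[\sigma_0+\ep(s_0+2\delta)]r\\
&+(s_0+\delta)(\sigma_0+\ep\delta)+g .
\end{align*}
So $A$ is admissible if $\sigma_0<0$, $\sigma_0+\ep_1(s_0+2\delta)<0$, and $g$ is large. For a prescribed $\sigma_0<0$, take $s_0=-2\delta$. For a prescribed $s_0$, take $\sigma_0$ sufficiently negative.

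\emph{Step 3: points of $\mathcal Z$.} Let $(s_*,\sigma_*)$ be such a point and $q_*=1/(\sigma_*+a)$. If $\re s_*<-\delta$, take $1-(a+s_*)p$. Otherwise $\sigma_*\notin\ep_1\mathcal S(s_*)$, and Lemma~\ref{Lell} gives $\kappa$ with $0<|\kappa|<1$ and
\begin{equation}\label{kap}
\ep_1(s_*+2\delta+\kappa s_*)^2=4\kappa(s_*+2\delta)\sigma_* .
\end{equation}
By the choice of $a$, the disc $\mathcal Q=\{|2q-1|\le1\}$ contains $q_*$ and the second coordinate of every point of $\Omega$. We claim that there is a polynomial $f$ with $f(0)=0$, $f(q_*)=1$ and
\begin{equation}\label{f}
\operatorname{dist}(f(q),[0,1])<\tfrac14(1-|\kappa|)^2,\qquad q\in\mathcal Q .
\end{equation}
Indeed, for $\nu>0$ and the principal branch, the function $q^\nu/q_*^\nu$ has modulus at most $|q_*|^{-\nu}$ and argument in $[-\pi\nu,\pi\nu]$ on $\mathcal Q$. So it satisfies \eqref{f} for small $\nu$. The partial sums $P_k$ of the binomial series of $q^\nu=2^{-\nu}(1+(2q-1))^\nu$ converge uniformly on $\mathcal Q$. For large $k$ we may therefore take
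\[
f=\frac{P_k-P_k(0)}{P_k(q_*)-P_k(0)}.
\]

Now define
\begin{equation}\label{extremal}
\chi_*=p^2\big[\ep_1(s+2\delta+\kappa s)^2-4\kappa(s+2\delta)\,\sigma f(q)\big].
\end{equation}
This is a polynomial in $(p,q)$, because $ps=1-ap$ and $\sigma f(q)=(1-aq)f(q)/q$. It vanishes at the given point by \eqref{kap}. For $p=0$ it equals $\ep_1(1+\kappa)^2\ne0$.

At the other points of $\Omega$ we have $\sigma=\ep s$ and $\re s\ge-\delta$. Then $\omega=\kappa s/(s+2\delta)$ satisfies $|\omega|\le|\kappa|$, and
\[
\chi_*=\ep_1p^2(s+2\delta)^2\Big[(1+\omega)^2-4\omega\frac{\ep}{\ep_1}f(q)\Big].
\]
For $b\in[0,1]$, both roots of the monic quadratic $(1+\omega)^2-4b\omega$ lie on the unit circle. Its modulus is therefore at least $(1-|\kappa|)^2$. By \eqref{f}, $\frac\ep{\ep_1}f(q)$ is at distance less than $\frac14(1-|\kappa|)^2$ from some $b\in[0,1]$. So the bracket is nonzero, and $\chi_*$ is stable.

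\subsection{Proof of Proposition \ref{Pnec}}\label{aC}
In both parts $0$ is not a closed-loop eigenvalue, so $\mathcal G^{-1}$ exists and is compact.

\emph{(i)} Let $0<\sigma\le\ep_1s$ and $\mathcal R=(\Sigma-\mathcal G)^{-1}$. The Laplace transform of the semigroup for $\ep=\sigma/s$, together with \eqref{goal}, gives $\|\mathcal R\Sigma\|\le M$. Since $\mathcal R=(\mathcal R\Sigma-I)\mathcal G^{-1}$,
\begin{equation}\label{R}
\|\mathcal R\Pi_1\|\le M/s,\qquad \|\mathcal R\|\le(M+1)\|\mathcal G^{-1}\| .
\end{equation}
Suppose that $\gamma_n\le0$. Take $\sigma=-\gamma_n+1/s$, and let $s\to\infty$.

If $c_{v,n}=0$, then $w=(0,\phi_n,0)$ lies in the domain of $\mathcal G$, and $(\Sigma-\mathcal G)w=(-\alpha\phi_n,\phi_n/s,0)$. By \eqref{R}, $1=\|w\|=O(1/s)$, a contradiction.

If $\theta_2=0$, let $w=\mathcal R(0,\phi_n,0)$. By \eqref{R}, $w$ and the corresponding $u$ stay bounded. The $n$th Fourier coefficients satisfy
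\[
(s+\rho_n)z_n=\alpha v_n+\phi_n(1)\theta_1u_1,\qquad v_n/s-\beta z_n=1 .
\]
The first equation gives $z_n\to0$, which contradicts the second.

\emph{(ii)} We use two facts from \cite[Sec.~III.4]{Au}. First, the spectrum is continuous, with respect to the operator norm, at every compact operator (Newburgh). Second, the spectral radius of a holomorphic function with values in the bounded operators is subharmonic (Vesentini).

For $\ep\in(0,\ep_1]$, the nonzero spectrum of the compact operator $\mathcal G^{-1}E^\ep$ consists of the reciprocals of the closed-loop eigenvalues. Also, $\re s\le-\mu$ is equivalent to $|1+2\mu/s|\le1$. Hence $I+2\mu\mathcal G^{-1}E^\ep$ has spectral radius at most $1$. By the first fact, this also holds for $\ep=0$. Consider the operator polynomial
\[
\mathcal T(\omega)=\omega I+2\mu\,\mathcal G^{-1}\Big[\omega\Pi_1+\frac{\ep_1}4(1+\omega)^2\Pi_2\Big].
\]
For $|\omega|=1$, it equals $\omega(I+2\mu\mathcal G^{-1}E^\ep)$ with $\ep=\ep_1(1+\omega)^2/(4\omega)\in[0,\ep_1]$. By the second fact and the maximum principle, $\mathcal T(\omega)$ has spectral radius at most $1$ for all $|\omega|\le1$.

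Let $(s,\sigma)$ be a hidden point with $\re s\ge-\delta$. By \eqref{ker}, there is $w\ne0$ with $\mathcal G^{-1}\Sigma w=w$. We show that
\begin{equation}\label{out}
\sigma\notin\ep_1\mathcal S(s).
\end{equation}
If $s=0$, then $\sigma\ne0$ and $\mathcal T(0)w=\frac{\mu\ep_1}{2\sigma}w$. So $|\sigma|\ge\mu\ep_1/2>\delta\ep_1/2$, which is \eqref{out}.

If $s\ne0$, the two roots of $\ep_1(1+\omega)^2=4\omega\sigma/s$ have product $1$. Choose one with $0<|\omega|\le1$. The bracket in $\mathcal T(\omega)$ then equals $\omega\Sigma/s$, so $\mathcal T(\omega)w=\omega(1+2\mu/s)w$. Therefore
\[
|\omega|\,|s+2\delta|<|\omega|\,|s+2\mu|\le|s| .
\]
Thus $\kappa=\omega(s+2\delta)/s$ satisfies $0<|\kappa|<1$, and $j_s(\kappa)=\sigma/\ep_1$ by \eqref{jouk}. Lemma~\ref{Lell} gives \eqref{out}.

For the points of $\mathcal Z$, \eqref{out} says that $\ep_1<\mathcal E(s,\sigma)$. For $n\in\mathcal U$, all zeros of $D_n$ are hidden, and $[0,s]\subset\mathcal S(s)$. So \eqref{out} shows that $D_n(s,\ep s)\ne0$ for $\re s\ge-\delta$ and $\ep\in[0,\ep_1]$, that is, $\ep_1<\ep^{(n)}$. Hence $\ep_1$ is smaller than each term in \eqref{star}, and $\ep_1<\ep^*$.

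\end{document}
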